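# Likelihood and Posterior Error with Uncertain Forward Models: A Proof by One Noise Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian reconstruction with an imperfectly calibrated instrument calls for a likelihood averaged over the unknown instrument parameters. The uncertainty-aware likelihood (UAL) of Shangguan and Goyal approximates this average by linearizing in those parameters. Their main guarantee concerns Gaussian parameters: the KL error of the likelihood, and the measurement-averaged KL error of the posterior, are each at most half the mean square of the whitened linearization remainder. Their proof passes through four auxiliary divergences, linked by data processing and the chain rule. We obtain both bounds, with the same hypotheses and constant, from one translation of the noise variable and one application of $\log t\le t-1$. The proof uses no property of KL divergence beyond its definition. The same calculation gives a high-probability bound for a single draw, with no moment assumption on the remainder.

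## 1 Introduction

A posterior sampler needs a prior, such as a diffusion model, and a likelihood that relates the signal $x$ to the measurement $y$. When the instrument has unknown parameters $\psi$, this likelihood is a mixture over their possible values and rarely has a closed form. Shangguan and Goyal (2026) replace it by UAL, a Gaussian obtained by expanding the forward model to first order in $\psi$.

In deblurring with an uncertain kernel width, for example, the expansion keeps the derivative of the blurred image with respect to the width. It omits a remainder $r$ that depends on both the image and the realized width. One expects the omission to be harmless when $r$ is small relative to the observation noise.

The main theoretical result of Shangguan and Goyal makes this precise for the likelihood (their Proposition 2) and for the posterior (their Corollary 1). Their proof has two stages. The first computes a divergence between joint laws of $(\psi,y)$ and removes $\psi$ by data processing. The second expands a divergence between joint laws of $(x,y)$ in both orders and discards a nonnegative term.

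We instead work directly with the density ratio $h$ whose expected logarithm is to be bounded. Whether $h$ compares likelihoods or posteriors, it has mean one under the linearized model. That model differs from the exact one by a shift of the noise $e$ by $r$. Writing $\varphi$ for the noise density, we therefore have

$$
\mathbb E\!\left[h(x,y)\,\frac{\varphi(e+r)}{\varphi(e)}\right]=1,
\qquad\text{and so}\qquad
\mathbb E\log h(x,y)\le\mathbb E\log\frac{\varphi(e)}{\varphi(e+r)}.
$$

The last expectation is half the mean square of the whitened remainder, which gives both bounds (Proposition 1). Appendix A.1 contains the complete proof. The identity on the left also controls the error at a single draw (Proposition 2). Section 4 compares the argument with the existing routes and shows that the constant cannot be reduced.

## 2 Background and Related Work

**Posterior error from approximate models.** Sprungk (2019) studies the stability of a posterior under perturbations of the likelihood and prior, and Cvetković et al. (2023) bound posterior divergences in terms of observed model error. Schneider and Helin (2026) fit a Gaussian error model by minimizing the measurement-averaged posterior divergence. Their equation (2.5) writes that quantity as the expected logarithm of a posterior ratio, as we do. The model and the two bounds considered here are those of Shangguan and Goyal (2026).

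**Divergences between Gaussian mixtures.** The usual way to compare two Gaussian mixtures is to pair their components and combine the Gaussian KL formula with joint convexity or data processing. Altschuler and Chewi (2023, Theorem 3.7) give a general form of this principle. The chain rule and nonnegativity of divergence (Cover and Thomas, 2006) then transfer a likelihood bound to posteriors. This is the shortest earlier route we know. Our proof needs neither the mixture comparison nor the transfer.

**Change of measure.** The weight $\varphi(e+r)/\varphi(e)$ is the finite-dimensional translation density of Cameron and Martin (1944). Absorbing a displacement into the noise is the idea behind the coupling method of Arnaudon et al. (2006) and the resulting proofs of log-Harnack inequalities (Wang, 2010, Section 3). Altschuler and Chewi (2023) discuss the duality between such inequalities and divergence bounds. Passing from a unit mean to a bound on an expected logarithm is also classical. It gives the elementary half of the variational formula of Donsker and Varadhan (1975) and the work inequality implied by the identity of Jarzynski (1997).

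We claim none of these devices as new, and we carry out the instance we need in full. Our contribution is to apply them to the posterior ratio itself, averaging over signal, nuisance parameters, and noise together. This choice merges the two stages of the earlier proof into one.

## 3 Method

### 3.1 Exact and linearized measurement models

Let $x\sim p_0$, $\psi\sim q=\mathcal N(\mu,\Sigma_\psi)$, and $e\sim\mathcal N(0,\Sigma_e)$ be independent, with values in $\mathbb R^n$, $\mathbb R^P$, and $\mathbb R^m$. The prior $p_0$ is any probability measure, $\Sigma_\psi\succeq0$ may be singular, and $\Sigma_e\succ0$. All maps are measurable. We use the whitened inner product and norm

$$
\langle u,v\rangle=u^{\mathsf T}\Sigma_e^{-1}v,\qquad |v|^2=\langle v,v\rangle,
$$

so the noise density is $\varphi(v)\propto\exp(-|v|^2/2)$.

Choose a reference $\psi_0$ without using the observation. For a forward model $\mathcal A$ with sensitivity $J_\psi(x)=D_\psi\mathcal A(x,\psi_0)$, define the exact measurement, the linearized measurement, and the remainder by

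$$
\begin{aligned}
y&=\mathcal A(x,\psi)+e,\\
\tilde y&=\mathcal A(x,\psi_0)+J_\psi(x)(\psi-\psi_0)+e,\\
r&=r_x(\psi)=y-\tilde y.
\end{aligned}
\tag{1}
$$

The noise cancels in $r$, so $r$ is independent of $e$.

Given $x$, the density of $y$ is the marginal likelihood

$$
p_{\rm marg}(v\mid x)=\mathbb E_q\,\varphi\big(v-\mathcal A(x,\psi)\big).
$$

Given $x$, the vector $\tilde y$ is an affine image of the Gaussian vector $(\psi,e)$. Its density is therefore

$$
p_{\rm UAL}(v\mid x)=\mathcal N\!\Big(v;\ \mathcal A(x,\psi_0)+J_\psi(x)(\mu-\psi_0),\ \ \Sigma_e+J_\psi(x)\Sigma_\psi J_\psi(x)^{\mathsf T}\Big),
$$

which is the definition of UAL.

For either model, write $p(v)=\int p(v\mid x)\,p_0(dx)$ for the measurement density and $p(x\mid v)=p(v\mid x)/p(v)$ for the posterior density relative to $p_0$. Both likelihoods take values in $(0,\varphi(0)]$, so all these densities are positive and finite.

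### 3.2 Likelihood and posterior approximation error

Parts (a) and (b) below are Proposition 2 and Corollary 1 of Shangguan and Goyal (2026).

**Proposition 1 (Linearization error).**

*(a) For every fixed $x$ with $\mathbb E_q|r_x(\psi)|^2<\infty$,*

$$
D_{\rm KL}\big(p_{\rm marg}(\cdot\mid x)\,\Vert\,p_{\rm UAL}(\cdot\mid x)\big)\le\tfrac12\,\mathbb E_q|r_x(\psi)|^2.
\tag{2}
$$

*(b) If $\mathbb E_{x\sim p_0,\psi\sim q}|r_x(\psi)|^2<\infty$, then*

$$
\mathbb E_{y\sim p_{\rm marg}}D_{\rm KL}\big(p_{\rm marg}(\cdot\mid y)\,\Vert\,p_{\rm UAL}(\cdot\mid y)\big)\le\tfrac12\,\mathbb E_{x\sim p_0,\psi\sim q}|r_x(\psi)|^2.
\tag{3}
$$

Appendix A.1 proves the two parts together. They differ only in the choice of ratio:

$$
\text{(a)}\quad h(x,v)=\frac{p_{\rm marg}(v\mid x)}{p_{\rm UAL}(v\mid x)},
\qquad\qquad
\text{(b)}\quad h(x,v)=\frac{p_{\rm marg}(x\mid v)}{p_{\rm UAL}(x\mid v)}.
\tag{4}
$$

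Throughout, $x$ is held fixed in case (a) and drawn from $p_0$ in case (b). By the definition of divergence, the left side of (2) or (3) is then $\mathbb E\log h(x,y)$.

### 3.3 Error at a single draw

The identity behind Proposition 1 also compares the realized log ratio with the realized remainder.

**Proposition 2 (High-probability error).** *For either ratio in (4) and every $s>0$, with probability at least $1-2\exp(-s^2/2)$,*

$$
\log h(x,y)\le\tfrac12\big(|r|+s\big)^2.
\tag{5}
$$

*No moment assumption on $r$ is required.*

The proof is in Appendix A.2. In case (b), (5) says that the UAL posterior density at the true signal is at least $\exp(-(|r|+s)^2/2)$ times the exact posterior density there.

## 4 Comparison and Sharpness

**Ingredients of the proofs.** Table 1 lists what each route uses to reach the posterior bound. All three evaluate the same Gaussian quadratic expectation. The earlier routes then carry its value to the posterior through other divergences. In the original proof, these compare the Gaussian components, the laws of $(\psi,y)$, the laws of $(x,y)$, and the laws of $y$. Joint convexity removes the second of the four. The noise shift needs none of them.

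*Table 1: Routes to (3). Auxiliary divergences are those other than the two in Proposition 1.*

| Route | General tools | Auxiliary divergences | Inequality steps | Proves (2) first |
|---|---|---|---|---|
| Shangguan and Goyal (2026) | Data processing, chain rule, nonnegativity of KL | 4 | 2 | Yes |
| Mixture comparison | Joint convexity, chain rule, nonnegativity of KL | 3 | 2 | Yes |
| Noise shift | Translation of an integral, $\log t\le t-1$ | 0 | 1 | No |

The saving does not come from writing out the standard lemmas in place. The earlier routes spend one inequality on eliminating $\psi$ and another on normalizing the posterior. In our proof, both operations occur inside an exact identity, before the only inequality is applied.

**An equality case.** Take scalar variables with $x$ uniform on $\{-1,1\}$, $\Sigma_e=1$, and $\mathcal A(x,\psi)=x(2\psi^2-1)$. Set $\psi_0=0$, $\mu=1$, and $\Sigma_\psi=0$, as the hypotheses allow. Then $r=2x$, and the exact and UAL likelihoods are $\mathcal N(x,1)$ and $\mathcal N(-x,1)$. The two measurement densities coincide by symmetry, so both ratios in (4) satisfy $\log h(x,y)=2xy$. Since $y=x+e$, we get $\mathbb E\log h(x,y)=2=\tfrac12\mathbb E|r|^2$. The constant $1/2$ is thus optimal in both (2) and (3).

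## 5 Conclusion and limitations

The likelihood and posterior guarantees for UAL follow from the same fact: the relevant density ratio has mean one under the linearized model. One noise shift and one scalar inequality turn that fact into the stated bounds.

The original proof is already short for a reader who takes the standard rules for KL divergence as given. The simplification here consists of removing those rules, the intermediate divergences, and the second stage. As in the original result, $q$ and $\psi_0$ must be chosen without using the observation, and errors made by a diffusion sampler in approximating the UAL posterior are not covered.

## References

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130:223–233, 2006.

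R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. *Annals of Mathematics*, 45:386–396, 1944.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

N. Cvetković, H. C. Lie, H. Bansal, and K. Veroy. Choosing observation operators to mitigate model error in Bayesian inverse problems. arXiv:2301.04863, 2023.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28:1–47, 1975.

C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78:2690–2693, 1997.

F. Schneider and T. Helin. Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434, 2026.

W. Shangguan and V. K. Goyal. Diffusion posterior sampling with uncertain forward models. arXiv:2610.29102, 2026.

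B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120, 2019.

F.-Y. Wang. Coupling and applications. arXiv:1012.5687, 2010.

## Appendix A: Proofs by a noise shift

### A.1 Likelihood and posterior bounds

**Proposition 1 (Linearization error, restated).** *For either ratio in (4), if $\mathbb E|r|^2<\infty$, then $\mathbb E\log h(x,y)\le\tfrac12\mathbb E|r|^2$.*

*Proof.* The pair $(x,\tilde y)$ follows the UAL model. Condition on $x$ in case (a) and on $\tilde y$ in case (b). The conditional density of the other variable cancels the denominator of $h$, and the numerator integrates to one. Hence $\mathbb E\,h(x,\tilde y)=1$.

Set $T=h(x,y)\,\varphi(e+r)/\varphi(e)>0$. At fixed $(x,\psi)$, the substitution $e'=e+r$ gives

$$
\int h\big(x,\mathcal A(x,\psi)+e\big)\,\varphi(e+r)\,de
=\int h\big(x,\mathcal A(x,\psi)-r+e'\big)\,\varphi(e')\,de'.
$$

Averaging over $(x,\psi)$ yields

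$$
\mathbb E\,T=\mathbb E\,h(x,\tilde y)=1.
\tag{6}
$$

By the form of $\varphi$ and the inequality $\log t\le t-1$,

$$
\log h(x,y)=\log T+\langle r,e\rangle+\tfrac12|r|^2
\ \le\ (T-1)+\langle r,e\rangle+\tfrac12|r|^2.
\tag{7}
$$

The term $T-1$ has mean zero by (6). So does $\langle r,e\rangle$, because $r$ is integrable and independent of the centered noise. Taking expectations proves the claim. $\square$

The right side of (7) is integrable, so $\mathbb E\log h(x,y)$ is well defined and, in case (b), equals the iterated integral in (3) by Fubini's theorem.

*Remark 1 (Non-Gaussian nuisance laws).* Gaussianity of $q$ was used only in Section 3.1, to identify the conditional density of $\tilde y$ with UAL. For any other $q$, the same proof gives both bounds with that conditional density in place of UAL. Shangguan and Goyal note this extension for the likelihood bound.

### A.2 High-probability bound

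*Proof of Proposition 2.* Neither (6) nor the equality in (7) uses a moment assumption. By (6) and Markov's inequality, the event $\log T>s^2/2$ has probability at most $\exp(-s^2/2)$. Given $(x,\psi)$, the variable $\langle r,e\rangle$ has law $\mathcal N(0,|r|^2)$, so the event $\langle r,e\rangle>s|r|$ also has probability at most $\exp(-s^2/2)$. Outside these two events, the equality in (7) gives

$$
\log h(x,y)\le\tfrac12s^2+s|r|+\tfrac12|r|^2=\tfrac12\big(|r|+s\big)^2.\qquad\square
$$
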